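\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Robust Over-the-Air Federated Learning in One Time Slot:
$2B+1$ Antennas Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies over-the-air federated learning against $B$ Byzantine
clients that obey neither a transmission schedule nor a power limit and
that know everything about the system. We prove that robust aggregation
is possible if and only if the server has at least $2B+1$ antennas. Above
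this threshold one time slot is enough, with no secret keys, no channel
knowledge at the server, and imperfect channel knowledge at the clients.
The proposed precoder maps the average update to a matrix whose singular
values are all large, whereas any attack is a matrix of rank at most $B$.
The server decodes using medians of eigenvalues. With $O(B)$ antennas and
polynomial computation, the error has the order of the best error
attainable over separate noiseless links, plus the channel noise of
unprotected over-the-air averaging. Linear convergence of the resulting
training algorithm is also established.
\end{abstract}

\section{Introduction}

In over-the-air federated learning (OTA-FL), $N$ clients transmit their
model updates at the same time and the wireless channel adds them
\cite{yang,amiri}. A training round then occupies one time slot, whatever
the number of clients. The central server (CS) never sees an individual
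update, so the usual defenses against Byzantine clients cannot be applied.

Sifaou and Li \cite{sl1,sl2} addressed this difficulty by giving $G$ groups
of clients one slot each and taking the geometric median of the group
averages. Their method tolerates $B<G/2$ attackers. It uses at least $2B+1$
slots per round and assumes perfect channel state information (CSI), and
they left imperfect CSI as an open problem. More importantly, it assumes
that an attacker stays silent during the slots of the other groups. One
attacker that transmits in every slot corrupts all the group averages.
Other defenses compute the geometric median over the air \cite{huang},
adjust the power control \cite{bev}, or form the groups adaptively
\cite{yao}. Defenses of this kind also rely on limits to the power of the
attackers or to the resources they occupy. Multi-antenna receivers can
remove strong external jammers with the help of a secret shared by the
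legitimate parties \cite{marti}, but a Byzantine client knows such a
secret. Separating all the clients in space takes $N$ antennas.

We determine when one-slot aggregation can withstand attackers that follow
no rule at all. With $M$ antennas at the CS, an attacker corrupts every
entry of the received matrix, but it can only add a matrix of rank one. We
therefore develop robust mean estimation for corruption measured by rank.
The results are the following.
\begin{itemize}
\item With $M\le 2B$ antennas, no protocol does better than ignoring the
clients, however many slots it uses. With $M=2B+1$, one slot suffices.
\item For every fixed ratio $B/M<1/2$, the mean squared error is of order
$(B\|\Sigma\|+\tr\Sigma)/N$ plus the attack-free channel noise, where
$\Sigma$ is the second-moment matrix of the updates. The number of attackers
multiplies only the largest eigenvalue of $\Sigma$, and this term is
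unavoidable even over separate noiseless links. The decoder runs in
polynomial time once $M\ge 2B+O(M^{2/3})$.
\item The CS needs no CSI. If the channel estimates of the clients have
correlation $r$ with the true channels, the error bounds grow by the
factor $1/r^2$ and the threshold is unchanged.
\end{itemize}

Several ingredients come from earlier work. Rank as a measure of corruption,
and the factor two in the threshold, are familiar from rank-metric and
network codes over finite fields \cite{gab,silva,jaggi}. Our first scheme
combines orthogonal space-time designs \cite{tjc} with the null-space
argument for the nuclear norm \cite{oymak}. Our second uses a random
subspace of matrices with nearly flat spectra, as in \cite{asw}. Its
decoder is a matrix analogue of the directional medians of \cite{lm} and of
the semidefinite descent of \cite{cfb}. Those estimators need most of the
samples to be uncorrupted, and here none is. To our knowledge, the precoder,
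the dimension-free estimator under rank corruption, and the resulting
guarantees for OTA-FL are new.

Section~\ref{sec:model} gives the model and Section~\ref{sec:approach} the
precoder and decoders. Section~\ref{sec:analysis} states the error and
convergence bounds, Section~\ref{sec:limits} gives the converse, and
Section~\ref{sec:conclusion} concludes. Proofs are collected in the
Appendix.

\section{System Model}\label{sec:model}

A CS with $M$ antennas and $N$ single-antenna clients, $M\le N$, seek the
minimizer $w^\star\in\R^p$ of $f=\frac1N\sum_{n=1}^N f_n$. As in \cite{sl1},
the downlink is error-free.

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator,
Frobenius and nuclear norms, and ${}^*$ is the conjugate transpose. Singular
values $s_i$ and eigenvalues $\lambda_i$ are listed in decreasing order. The
letters $C,c$ denote positive absolute constants that may change from line
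to line.

\subsection{Multi-antenna over-the-air FL}

In a given round, client $n$ holds an update $m_n\in\R^p$ with
$\|m_n\|\le K$, where $K$ is known. The updates are otherwise arbitrary. The
CS wants their average $\bar m$. We write
\[
\bar m=\frac1N\sum_{n=1}^N m_n,\qquad
\Sigma=\frac1N\sum_{n=1}^N m_nm_n^T .
\]
A slot consists of $p$ complex channel uses, during which the channel
$h_n\in\C^M$ of client $n$ is constant. The client knows only an estimate
$\hat h_n$, with
\begin{equation}\label{eq:csi}
h_n=r\hat h_n+\sqrt{1-r^2}\,e_n,\qquad 0<r\le1 .
\end{equation}
The vectors $\hat h_n,e_n\sim\CN(0,I_M)$ are independent of one another, of
the updates, and of earlier rounds. The CS knows $r$ but none of the
channels.

Client $n$ sends a row vector $x_n\in\C^{1\times p}$ with
$\E\|x_n\|^2\le P$, and the CS receives the $M\times p$ matrix
\begin{equation}\label{eq:channel}
\tilde Y=\sum_{n=1}^N h_nx_n+\tilde Z+\tilde E .
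\end{equation}
The noise $\tilde Z$ has independent $\CN(0,\sigma^2)$ entries and
$\tilde E$ is the attack. We put
\[
\nu^2=\frac{p\sigma^2K^2}{PN^2}.
\]
This is the order of the error that channel noise causes in plain
over-the-air averaging with unit gains and no attack.

\subsection{Byzantine attacks}

The adversary knows the updates, the channels, the noise and all random
choices of the protocol. With this knowledge it selects a set $\mathcal B$ of
at most $B$ clients, $B\ge1$, and replaces their signals by arbitrary vectors
$x_n'$ of unlimited power. The set may change in every round. Then
$\tilde E=\sum_{n\in\mathcal B}h_n(x_n'-x_n)$, so
\begin{equation}\label{eq:rank}
\rank\tilde E\le B .
\end{equation}
Our upper bounds use only \eqref{eq:rank}. They therefore also cover external
jammers with $B$ antennas in total and arbitrary channels. We write
\[
\alpha=B/M,\qquad \gamma=1-2\alpha .
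\]

\section{Proposed Approach}\label{sec:approach}

Fix a public real-linear map $S:\R^p\to\C^{M\times p}$, called the design.
All clients transmit in the same slot, and client $n$ sends
\begin{equation}\label{eq:precoder}
x_n=\rho\,\hat h_n^*S(m_n),\qquad \rho=\sqrt{\frac{P}{MK^2}} .
\end{equation}
The CS divides $\tilde Y$ by $\rho rN$ and obtains
\begin{equation}\label{eq:Y}
Y=S(\bar m)+W+E,\qquad \rank E\le B .
\end{equation}
Here $W=W_1+W_2$, where
\begin{equation}\label{eq:W}
W_1=\frac1N\sum_{n=1}^N G_nS(m_n),\qquad
G_n=\frac{h_n\hat h_n^*}{r}-I_M ,
\end{equation}
and $W_2$ has independent $\CN(0,M\nu^2/(r^2p))$ entries. Since $\E G_n=0$,
the matrix $W$ is a zero-mean perturbation. The design is chosen so that
$S(z)$ is far from every matrix of rank $2B$ when $z\ne0$. We use two
designs. Both satisfy $\E\|S(z)\|_F^2=M\|z\|^2$, so \eqref{eq:precoder} meets
the power constraint.

\emph{Orthogonal design.} If $2^{\lceil M/2\rceil}$ divides $p$, the
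Hurwitz--Radon construction gives a real design with
\begin{equation}\label{eq:od}
S(z)S(z)^T=\|z\|^2I_M\quad\text{for all }z\in\R^p;
\end{equation}
see \cite{tjc}. With this design the CS computes the \emph{nuclear median}
\begin{equation}\label{eq:nuc}
\hat m\in\arg\min_{\theta\in\R^p}\|Y-S(\theta)\|_* .
\end{equation}
This convex program replaces the sum of distances in the geometric median
by a sum of singular values.

\emph{Gaussian design.} The length of an orthogonal design is exponential in
$M$. For any $p\ge M^2$ we can instead take
\begin{equation}\label{eq:gd}
S(z)=(I_M\otimes z^T)V ,
\end{equation}
where $V\in\C^{Mp\times p}$ has independent $\CN(0,1/p)$ entries. The matrix
$V$ is drawn anew in each round, independently of the updates, channels and
noise. It is known to everyone, including the adversary. For either design,
updates of unsuitable length are padded with zeros.

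We give two decoders for the Gaussian design. The \emph{rank decoder} is
\begin{equation}\label{eq:rd}
\hat m\in\arg\min_{\|\theta\|\le K}s_{B+1}\big(Y-S(\theta)\big).
\end{equation}
It works down to $M=2B+1$, but the program is not convex.

The second decoder uses the \emph{spectral median} of a matrix
$Q\in\C^{M\times M}$,
\[
\med(Q)=\lambda_{\lceil M/2\rceil}\Big(\frac{Q+Q^*}{2}\Big).
\]
For a current estimate $\theta$ and a direction $u\in\R^p$, let
\begin{equation}\label{eq:Q}
Q_\theta(u)=\big(Y-S(\theta)\big)S(u)^* .
\end{equation}
Up to noise and a term of rank at most $B$, this matrix equals
$\langle\bar m-\theta,u\rangle I_M$. Its spectral median therefore estimates
the component of $\bar m-\theta$ along $u$.

To find directions in which this component is large, consider a real
symmetric $X\succeq0$ with $\tr X=1$ and spectral decomposition
$X=\sum_kq_kv_kv_k^T$. Define
\begin{align*}
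\mathcal G_\theta(X)&=\sum_kq_kQ_\theta(v_k)Q_\theta(v_k)^*,\\
\varphi_\theta(X)&=\sum_{i>B}\lambda_i\big(\mathcal G_\theta(X)\big).
\end{align*}
The map $\mathcal G_\theta$ is linear in $X$. Moreover, $\varphi_\theta(X)$
is the maximum of $(M-B)t-\tr Z$ over $t\in\R$ and $Z\succeq0$ with
$Z\succeq tI-\mathcal G_\theta(X)$. Maximizing $\varphi_\theta$ is thus a
semidefinite program. Algorithm~\ref{alg} solves $O(\gamma^{-1}\log N)$ such
programs, each to within a constant factor.

\begin{algorithm}
\caption{Spectral median decoder}\label{alg}
\KwIn{$Y$, the design $S$, and $B$, $K$, $N$}
$\theta\gets0$\;
\For{$i=1,\dots,\lceil 64\gamma^{-1}\ln N\rceil$}{
Find $X=\sum_kq_kv_kv_k^T\succeq0$ with $\tr X=1$ and
$\varphi_\theta(X)\ge\frac14\max\varphi_\theta$\;
$\theta\gets\theta+\sum_kq_k\med\big(Q_\theta(v_k)\big)v_k$\;
}
\KwOut{the projection $\hat m$ of $\theta$ on the ball of radius $K$}
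\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

We first bound the error of one round. The bounds hold for all fixed updates
and all attacks satisfying \eqref{eq:rank}.

\begin{theorem}\label{thm:nuc}
Let $M\ge2B+1$ and let $2^{\lceil M/2\rceil}$ divide $p$. With the orthogonal
design, the nuclear median satisfies
\[
\E\|\hat m-\bar m\|^2\le
\frac{4M}{\gamma^2r^2}\Big(\frac{\tr\Sigma}{N}+\nu^2\Big).
\]
\end{theorem}

This scheme is explicit and has a small constant. The main result removes
its exponential length requirement, as well as the factor $M$ in front of
$\tr\Sigma$ and $\nu^2$.

\begin{theorem}\label{thm:main}
Let $M\ge2B+1$ and $p\ge M^2$, use the Gaussian design, and put
$\Lambda=M\|\Sigma\|+\tr\Sigma$.
\begin{itemize}
\item[(a)] For the rank decoder, $\E\|\hat m-\bar m\|^2$ is at most
\[
\frac{CM}{r^2}\Big(\frac{\min(\Lambda,K^2)}{N}+\nu^2\Big)+CK^2e^{-p}.
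\]
\item[(b)] There is an absolute constant $C_0$ such that, if
$\gamma^3M\ge C_0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\|\hat m-\bar m\|^2\le
\frac{C}{\gamma^3r^2}\Big(\frac{\Lambda}{N}+\nu^2\Big)+CK^2e^{-p}.
\end{equation}
\end{itemize}
\end{theorem}

When $\gamma^3M<C_0$, part (a) implies \eqref{eq:main}. One of the two
decoders therefore attains \eqref{eq:main} for every $M\ge2B+1$. A CS with
many antennas can use only $\Theta(B)$ of them, and then $\Lambda$ has the
order of $B\|\Sigma\|+\tr\Sigma$.

For training, the updates $m_n^t$ of round $t$ are stochastic gradients at
$w_t$, and the CS sets $w_{t+1}=w_t-\hat m^t/L$.

\begin{assumption}\label{as}
The following hold in every round, with the expectations in (iii) and (iv)
conditioned on the past.
\begin{itemize}
\item[(i)] $f$ is $\mu$-strongly convex and its gradient $f'$ is
$L$-Lipschitz.
\item[(ii)] $\frac1N\sum_n\|f_n'(w_t)-f'(w_t)\|^2\le\delta^2$.
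\item[(iii)] The $m_n^t$ are conditionally independent, with
$\E m_n^t=f_n'(w_t)$ and $\E\|m_n^t-f_n'(w_t)\|^2\le\kappa^2$.
\item[(iv)] $\E\|\Gamma_t\|\le\zeta^2$, where
$\Gamma_t=\frac1N\sum_n(m_n^t-f'(w_t))(m_n^t-f'(w_t))^T$.
\item[(v)] The norm bound $K_t$ used in round $t$ is determined by the past,
and $\E K_t^2\le K^2$.
\end{itemize}
\end{assumption}

Item (iv) always holds with $\zeta^2=\delta^2+\kappa^2$. It holds with a much
smaller value when the variation of the gradients is spread over many
directions. If some clients are malicious from the start and have no
meaningful data, let $f$ be the average loss of the others, and assign the
malicious clients $f_n=f$ and $m_n^t=f'(w_t)$.

\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{as} holds, $B<M/2$, $p\ge M^2$, and
$N\ge CM/(\gamma^3r^2)$ for a large enough constant $C$. With a decoder
satisfying \eqref{eq:main},
\[
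\E\|w_t-w^\star\|^2\le
\frac L\mu\Big(1-\frac{\mu}{2L}\Big)^t\|w_0-w^\star\|^2+A,
\]
where
\[
A=\frac{C}{\mu^2}\bigg[\frac1{\gamma^3r^2}
\Big(\frac{M\zeta^2+\delta^2+\kappa^2}{N}+\nu^2\Big)+K^2e^{-p}\bigg].
\]
\end{theorem}

Theorems~\ref{thm:nuc}--\ref{thm:conv} are proved in the Appendix. For
comparison, the asymptotic error proved in \cite{sl1} has order
$\mu^{-2}(\delta^2+\kappa^2+N^2\nu^2/h_{\min}^2)$, where $h_{\min}$ is a
channel truncation level. That result uses one antenna, more than $2B$
slots, perfect CSI, and attackers that respect the schedule. In
Theorem~\ref{thm:conv}, each term of that bound is reduced by averaging over
all $N$ clients, and the attack adds a term of order $B\zeta^2/(\mu^2N)$
when $M=\Theta(B)$.

\section{Fundamental Limits}\label{sec:limits}

The next theorem applies to arbitrary protocols. They may be nonlinear and
interactive, use perfect CSI, and take any fixed number of slots. The
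worst-case error is the supremum of $\E\|\hat m-\bar m\|^2$ over updates and
attacks.

\begin{theorem}\label{thm:lower}
Let $B\le N$.
\begin{itemize}
\item[(a)] If $M\le2B$, the worst-case error is at least $K^2$. This holds
even if $\sigma=0$ and all updates are equal.
\item[(b)] If $M\le B$, the same holds even if the protocol may use keys
that the adversary does not know.
\item[(c)] For $0<\ell\le BK^2/N$, the worst-case error over updates with
$\|\Sigma\|\le\tr\Sigma\le\ell$ is at least $B\ell/(4N)$. This holds even if
every client has its own noiseless link.
\end{itemize}
\end{theorem}

The proof is in the Appendix. The constant output $\hat m=0$ has worst-case
error $K^2$, so below the threshold the uplink is useless. By
Theorem~\ref{thm:main}(a), going from $2B$ to $2B+1$ antennas lowers the
error to order $BK^2/N$, for fixed $r$ and apart from $B\nu^2$ and
$K^2e^{-p}$. Part (b) shows that secret keys could save at most half of the
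antennas. Part (c) is the standard two-point bound of Byzantine learning
(see, e.g., \cite{karim}) and shows that the term $B\|\Sigma\|/N$ cannot be
improved. The remaining term $\tr\Sigma/N$ is the usual bound on the
sampling error of an average that is not attacked at all.

\section{Conclusion}\label{sec:conclusion}

Against $B$ unrestricted Byzantine clients, OTA-FL needs exactly $2B+1$
receive antennas, and it then needs only one slot per round. With $O(B)$
antennas, a polynomial-time decoder attains the optimal dimension-free
dependence on the number of attackers, also under imperfect CSI. We do not
claim that the dependence on $\gamma$ and $r$ is optimal, and the constants
in Theorem~\ref{thm:main} have not been optimized. The analysis assumes
fading that is independent across rounds and a receiver that stays linear
under strong interference. It remains open to decode the Gaussian design
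efficiently at $M=2B+1$, and to replace it by an explicit design with fast
encoding.

\section*{Appendix}

We use the following standard facts; see \cite{versh} for (F1) and (F2) and
\cite{bhatia} for (F3).

(F1) If $G$ has independent $\CN(0,1)$ entries and $A,A'$ are fixed, then
$\E\|AGA'\|^2\le C(\|A\|_F^2\|A'\|^2+\|A\|^2\|A'\|_F^2)$. This is Chevet's
inequality combined with Gaussian concentration.

(F2) Consider a centered quadratic form in a standard Gaussian vector whose
matrix has Frobenius norm at most one. The average of $p$ independent copies
exceeds $t\ge1$ in absolute value with probability at most $2e^{-cpt}$. Also,
the unit sphere of $\R^k$ has an $\epsilon$-net of size at most
$(1+2/\epsilon)^k$.

(F3) Weyl's inequality $s_{i+j-1}(A+A')\le s_i(A)+s_j(A')$ holds, and so does
its analogue for eigenvalues of Hermitian matrices. Mirsky's inequality
states that $\|A+A'\|_*\ge\sum_i|s_i(A)-s_i(A')|$.

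\subsection{Proof of Theorem~\ref{thm:nuc}}

Let $z=\bar m-\hat m$. Optimality in \eqref{eq:nuc} gives
$\|S(z)+W+E\|_*\le\|W+E\|_*$, and hence
\[
\|S(z)+E\|_*\le\|E\|_*+2\|W\|_* .
\]
All $M$ singular values of $S(z)$ equal $\|z\|$, and $s_i(E)=0$ for $i>B$. By
Mirsky's inequality,
\[
\|S(z)+E\|_*\ge\big(\|E\|_*-B\|z\|\big)+(M-B)\|z\| .
\]
Therefore $\gamma M\|z\|\le2\|W\|_*\le2\sqrt M\|W\|_F$.

The Gaussian fourth-moment formula gives
$\E[\|h_n\|^2\hat h_n\hat h_n^*]=(M+r^2)I$, so $\E G_n^*G_n=(M/r^2)I$. The
summands of $W$ are independent and centered. Thus
\[
\E\|W\|_F^2=\frac{M^2}{r^2}\Big(\frac{\tr\Sigma}{N}+\nu^2\Big),
\]
and the theorem follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Throughout, $S$ is the Gaussian design, $M\ge3$ and $p\ge M^2$. The first
lemma concerns the design, the second the noise, and the last two the
decoder.

\begin{lemma}\label{lem:design}
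There are absolute constants $c_0,c_1>0$ such that, with probability at least
$1-2e^{-p}$, all $z,u\in\R^p$ satisfy
\begin{align}
\|S(z)S(u)^*-\langle z,u\rangle I\|_F&\le c_0\|z\|\|u\|,\label{eq:D1}\\
s_M(S(z))&\ge c_1\|z\|.\label{eq:D2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix unit vectors $z,u$ and $A\in\C^{M\times M}$ with $\|A\|_F=1$. Summing over
columns, $S(z)S(u)^*$ is the average of $p$ independent copies of $gg'^*$.
Here
\[
g'=\langle z,u\rangle g+\sqrt{1-\langle z,u\rangle^2}\,g'',
\]
and $g,g''\sim\CN(0,I_M)$ are independent. By (F2), the real-trilinear form
\[
\operatorname{Re}\tr\big(A^*(S(z)S(u)^*-\langle z,u\rangle I)\big)
\]
exceeds $t\ge1$ in absolute value with probability at most $2e^{-cpt}$. Its
supremum over the three unit spheres is at most twice its maximum over
$\frac16$-nets. There are at most $13^{2p+2M^2}\le13^{4p}$ triples of net
points. A large enough constant $t$ gives \eqref{eq:D1} with failure
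probability at most $e^{-p}$.

On this event, $\|S(z)\|\le\beta\|z\|$ with $\beta=\sqrt{1+c_0}$. For fixed
unit vectors $a\in\C^M$ and $z\in\R^p$, the row $a^*S(z)$ is $\CN(0,I_p/p)$.
Hence, for $0<t<1$,
\[
\Pr\big(\|a^*S(z)\|\le t\big)\le\frac{(pt^2)^p}{p!}\le(et^2)^p .
\]
Take nets of mesh $t/(4\beta)$ for $a$ and $z$. Since $2M\le2p/3$, they
contain at most $(12\beta/t)^{5p/3}$ pairs. The union bound is
$(e(12\beta)^{5/3}t^{1/3})^p$, which is at most $e^{-p}$ for a small constant
$t$. Outside these two failure events, $\|a^*S(z)\|\ge t/2$ for all unit $a$
and $z$. This is \eqref{eq:D2}.
\end{IEEEproof}

Define
\[
\omega=\sup_{u\in\R^p,\ \|u\|=1}\|WS(u)^*\|_F .
\]

\begin{lemma}\label{lem:noise}
We have
\begin{align}
\E\|W\|^2&\le\frac{CM}{r^2}
\Big(\frac{\min(\Lambda,K^2)}N+\nu^2\Big),\label{eq:N1}\\
\E\,\omega^2&\le\frac{CM}{r^2}\Big(\frac\Lambda N+\nu^2\Big).\label{eq:N2}
\end{align}
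\end{lemma}

\begin{IEEEproof}
By \eqref{eq:W} and \eqref{eq:gd}, $W_1=DV$, where
\[
D=\frac1N\sum_nG_n\otimes m_n^T\in\C^{M\times Mp}
\]
is independent of $V$. We will use the inequality
\begin{equation}\label{eq:four}
M\sum_n\|m_n\|^4\le MN^2\|\Sigma\|_F^2\le\frac{N^2\Lambda^2}{4}.
\end{equation}
It follows from $N^2\|\Sigma\|_F^2=\sum_{n,l}\langle m_n,m_l\rangle^2$ and
$\|\Sigma\|_F^2\le\|\Sigma\|\tr\Sigma$.

\emph{Step 1: decoupling.} Let $a_n,b_n\sim\CN(0,I_M)$ be independent and put
$D_0=\frac1N\sum_na_nb_n^*\otimes m_n^T$. We claim that every seminorm $\psi$
satisfies
\begin{equation}\label{eq:dec}
\E\,\psi(D)^2\le\frac{9}{r^2}\,\E\,\psi(D_0)^2 .
\end{equation}
By \eqref{eq:csi},
\[
G_n=(\hat h_n\hat h_n^*-I)+\frac{\sqrt{1-r^2}}{r}\,e_n\hat h_n^* .
\]
The second terms contribute a copy of $D_0$ with a coefficient at most $1/r$.
In the first terms, Jensen's inequality lets us replace $I$ by
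$\hat h_n'\hat h_n'^*$, where $\hat h_n'$ is an independent copy of
$\hat h_n$. With $a_n,b_n=(\hat h_n\pm\hat h_n')/\sqrt2$,
\[
\hat h_n\hat h_n^*-\hat h_n'\hat h_n'^*=a_nb_n^*+b_na_n^* ,
\]
which contributes two copies of $D_0$. The triangle inequality in $L^2$ gives
\eqref{eq:dec}.

\emph{Step 2: the norm of $D_0$.} Write $D_0=[a_1\cdots a_N]\,T/N$, where $T$
has rows $b_n^*\otimes m_n^T$. By (F1),
\[
\E\|D_0\|^2\le\frac{C}{N^2}\,\E\big(M\|T\|^2+\|T\|_F^2\big),
\]
and $\E\|T\|_F^2=MN\tr\Sigma$. We bound
$T^*T=\sum_nb_nb_n^*\otimes m_nm_n^T$ in two ways.

First, $T^*T\preceq I\otimes\sum_n\|b_n\|^2m_nm_n^T$. The variables
$\|b_n\|^2$ have mean $M$ and variance $M$. Bounding the centered sum in
Frobenius norm and using \eqref{eq:four},
\[
\E\|T\|^2\le MN\|\Sigma\|+\Big(M\sum_n\|m_n\|^4\Big)^{1/2}\le2N\Lambda .
\]
Second, $T^*T\preceq K^2(\sum_nb_nb_n^*)\otimes I$. By (F1) and $M\le N$, this
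gives $\E\|T\|^2\le CNK^2$. Since $\tr\Sigma\le\min(\Lambda,K^2)$,
\begin{equation}\label{eq:D0op}
\E\|D_0\|^2\le\frac{CM}{N}\min(\Lambda,K^2).
\end{equation}

\emph{Step 3: contraction of $D_0$ with $u$.} For real $u$ we have
$N^2\|D_0(I\otimes u)\|_F^2=u^TFu$, where
\[
F=\sum_{n,l}\chi_{nl}\,m_nm_l^T,\qquad
\chi_{nl}=(a_n^*a_l)(b_l^*b_n).
\]
For $n\ne l$, the coefficient $\chi_{nl}$ has mean zero and variance $M^2$.
The coefficient $\chi_{nn}$ has mean $M^2$ and variance $2M^3+M^2$. The
centered coefficients are pairwise orthogonal in $L^2$. For two diagonal
coefficients this follows from independence. In all other cases it follows
by multiplying the $a_n$ by independent uniform phases. Using
\eqref{eq:four},
\begin{align*}
\E\|F-\E F\|_F^2&\le M^2N^2(\tr\Sigma)^2+3M^3\sum_n\|m_n\|^4\\
&\le2M^2N^2\Lambda^2 .
\end{align*}
Also $\|\E F\|=M^2N\|\Sigma\|\le MN\Lambda$. Therefore
\begin{equation}\label{eq:D0u}
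\E\sup_{\|u\|=1}\|D_0(I\otimes u)\|_F^2\le\frac{3M\Lambda}{N}.
\end{equation}

\emph{Step 4: a matrix independent of the design.} Fix $R\in\C^{M\times p}$.
Let $V'$ be distributed as $V$, with $p\times p$ blocks $V_1',\dots,V_M'$. The
columns of $RV'^*(I\otimes u)$ are the vectors $RV_j'^*u$. Stacked, they form
$(I\otimes R)V''u$, where $V''$ stacks the blocks $V_j'^*$ and is again
distributed as $V$. By (F1),
\begin{align}
\E\sup_{\|u\|=1}\|RV'^*(I\otimes u)\|_F^2
&\le C\Big(\frac{M\|R\|_F^2}{p}+\|R\|^2\Big)\nonumber\\
&\le C\|R\|^2,\label{eq:ind}
\end{align}
because $\|R\|_F^2\le M\|R\|^2$ and $p\ge M^2$.

By (F1), $\E\|W_2\|^2\le CM\nu^2/r^2$. Since $W_2$ is independent of $V$ and
$S(u)^*=V^*(I\otimes u)$, inequality \eqref{eq:ind} bounds the contribution
of $W_2$ to $\E\,\omega^2$ by $CM\nu^2/r^2$ as well.

\emph{Step 5: dependence of $W_1$ on the design.} Condition on $D$. Let $\Pi$
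be the orthogonal projector onto the range of $D^*$, and let
$\Pi^\perp=I-\Pi$. Then $W_1=D\Pi V$, and $\Pi V$ is independent of
$\Pi^\perp V$.

Put $\Delta=\Pi VV^*\Pi-\Pi$. In an orthonormal basis of the range of $\Pi$,
it has at most $M^2$ entries, each centered with variance $1/p$. Hence
$\E\|\Delta\|_F^2\le1$. It follows that $\E\|\Pi V\|^2\le2$, and so
\begin{equation}\label{eq:W1}
\E\|W_1\|^2\le2\,\E\|D\|^2 .
\end{equation}
Together with \eqref{eq:dec}, \eqref{eq:D0op} and Step 4, this proves
\eqref{eq:N1}.

For \eqref{eq:N2}, decompose
\begin{align*}
W_1S(u)^*={}&D(I\otimes u)+D\Delta(I\otimes u)\\
&+W_1(\Pi^\perp V)^*(I\otimes u).
\end{align*}
We bound the expected supremum over $u$ of the squared Frobenius norm of each
term. The first gives at most $CM\Lambda/(r^2N)$, by \eqref{eq:dec} and
\eqref{eq:D0u}. The second has norm at most $\|D\|\|\Delta\|_F$ and so gives
at most $\E\|D\|^2$.

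For the third, condition on $D$ and $\Pi V$, which fixes $W_1$. The matrix
$\Pi^\perp V$ is distributed as $\Pi^\perp V'$ for an independent copy $V'$ of
$V$. Adding the independent centered matrix $\Pi V'$ can only increase the
expectation, by Jensen's inequality. By \eqref{eq:ind} and \eqref{eq:W1}, the
third term therefore gives at most $C\,\E\|D\|^2$. Finally,
$\E\|D\|^2\le CM\Lambda/(r^2N)$ by \eqref{eq:dec} and \eqref{eq:D0op}.
\end{IEEEproof}

From now on let $d=M-2B=\gamma M$.

\begin{lemma}\label{lem:med}
Let $Q=tI+R+E'$ be an $M\times M$ matrix with $t\in\R$, $\|R\|_F\le\xi$ and
$\rank E'\le B$. Then $|\med(Q)-t|\le\xi\sqrt{2/d}$.
\end{lemma}

\begin{IEEEproof}
Let $R_0$ and $E_0$ be the Hermitian parts of $R$ and $E'$. The quadratic
form of $E_0$ vanishes on the orthogonal complement of the range of $E'$.
This subspace has codimension at most $B$, so $\lambda_{B+1}(\pm E_0)\le0$.
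For $j>B$, Weyl's inequality gives
\[
\lambda_j\big(\pm(R_0+E_0)\big)\le\lambda_{j-B}(\pm R_0)
\le\frac{\xi}{\sqrt{j-B}} .
\]
The plus sign with $j=\lceil M/2\rceil$ bounds $\med(Q)-t$. The minus sign
with $j=\lfloor M/2\rfloor+1$ bounds $t-\med(Q)$. In both cases
$j-B\ge d/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:step}
Suppose that \eqref{eq:D1} holds. Let $z=\bar m-\theta$ be the error before an
iteration of Algorithm~\ref{alg}, and let $z'$ be the error after it. With
$\xi=c_0\|z\|+\omega$,
\[
\|z'\|\le\Big(1-\frac{\gamma}{32}\Big)\|z\|+\frac{2\xi}{\sqrt d}.
\]
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:Y}, \eqref{eq:Q} and \eqref{eq:D1}, every unit vector $u$
satisfies
\begin{equation}\label{eq:split}
Q_\theta(u)=\langle z,u\rangle I+R(u)+ES(u)^*,\quad\|R(u)\|_F\le\xi .
\end{equation}
By Lemma~\ref{lem:med},
$\med(Q_\theta(v_k))=\langle z,v_k\rangle+\epsilon_k$ with
$|\epsilon_k|\le\xi\sqrt{2/d}$. Thus $z'=(I-X)z-\sum_kq_k\epsilon_kv_k$. Since
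$(I-X)^2\preceq I-X$ and $\sum_kq_k=1$,
\begin{equation}\label{eq:zprime}
\|z'\|\le\sqrt{\|z\|^2-z^TXz}+\xi\sqrt{2/d}.
\end{equation}

If $\|z\|\le6\xi/\sqrt d$, then
$\|z\|\le(1-\frac\gamma{32})\|z\|+\frac{3}{16}\xi/\sqrt d$, and the claim
follows from \eqref{eq:zprime}. Assume now that $\|z\|>6\xi/\sqrt d$. We show
that $X$ puts weight on the direction of $z$.

The value $\varphi_\theta(X)$ is the minimum of
$\tr(\Omega\,\mathcal G_\theta(X))$ over orthogonal projectors $\Omega$ of
rank $M-B$. Let $\Omega_0$ be such a projector with $\Omega_0E=0$. By
\eqref{eq:split} and the triangle inequality,
\begin{align}
\sqrt{\varphi_\theta(X)}
&\le\Big(\sum_kq_k\|\Omega_0Q_\theta(v_k)\|_F^2\Big)^{1/2}\nonumber\\
&\le\sqrt{M\,z^TXz}+\xi .\label{eq:up}
\end{align}

Next let $u=z/\|z\|$, and let $\Omega$ be any orthogonal projector of rank
$M-B$. The ranges of $\Omega$ and $\Omega_0$ share a subspace of dimension
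$d$. Its projector $\Omega'$ satisfies $\Omega'E=0$, so
\[
\|\Omega Q_\theta(u)\|_F\ge\|\Omega'Q_\theta(u)\|_F\ge\sqrt d\,\|z\|-\xi .
\]
Hence $\sqrt{\varphi_\theta(uu^T)}\ge\sqrt d\,\|z\|-\xi$, and
$\sqrt{\varphi_\theta(X)}$ is at least half of this by the choice of $X$.
Combining with \eqref{eq:up},
\[
\sqrt{M\,z^TXz}\ge\tfrac12\big(\sqrt d\,\|z\|-3\xi\big)
\ge\tfrac14\sqrt d\,\|z\| .
\]
So $z^TXz\ge\gamma\|z\|^2/16$, and \eqref{eq:zprime} gives the claim.
\end{IEEEproof}

We can now prove the theorem. Both decoders return a point of norm at most
$K$. The failure event of Lemma~\ref{lem:design} therefore contributes at most
$8K^2e^{-p}$ to the mean squared error, and we work on its complement.

For part (a), $s_{B+1}(Y-S(\bar m))\le\|W\|$ by \eqref{eq:Y}. By
\eqref{eq:rd}, the same bound holds with $\hat m$ in place of $\bar m$. Since
$2B+1\le M$, inequality \eqref{eq:D2} and Weyl's inequality give
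\[
c_1\|\hat m-\bar m\|\le s_{2B+1}\big(S(\hat m-\bar m)\big)\le2\|W\| .
\]
Now apply \eqref{eq:N1}.

For part (b), take $C_0=(128c_0)^2$, so that $2c_0/\sqrt d\le\gamma/64$.
Lemma~\ref{lem:step} becomes
\[
\|z'\|\le\Big(1-\frac{\gamma}{64}\Big)\|z\|+\frac{2\omega}{\sqrt{\gamma M}} .
\]
The initial error is $\bar m$, and the final projection does not increase the
error. Thus
\[
\|\hat m-\bar m\|\le\frac{\|\bar m\|}{N}+\frac{128\,\omega}{\sqrt{\gamma^3M}} .
\]
Since $\|\bar m\|^2\le\tr\Sigma\le\Lambda$, inequality \eqref{eq:N2} gives
\eqref{eq:main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:conv}}

Condition on the past and write $g=f'(w_t)$. In round $t$ we have
$\Sigma\preceq2gg^T+2\Gamma_t$ and $\E\tr\Gamma_t\le\delta^2+\kappa^2$. Hence
\[
\E\Lambda\le2(M+1)\|g\|^2+2\big(M\zeta^2+\delta^2+\kappa^2\big).
\]
Also $\E\|\bar m-g\|^2\le\kappa^2/N$. Apply \eqref{eq:main} conditionally on
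the updates, with $K_t$ in place of $K$. The assumption on $N$ gives
\[
\E\|\hat m^t-g\|^2\le\tfrac12\|g\|^2+\mathcal E_t ,
\]
where $\mathcal E_t$ collects the terms that do not involve $g$. By item (v),
the unconditional expectation of $\mathcal E_t$ is at most $\mu^2A/2$ for a
suitable constant in $A$.

Smoothness gives
\[
f(w_{t+1})\le f(w_t)-\frac{\|g\|^2}{2L}+\frac{\|\hat m^t-g\|^2}{2L},
\]
and strong convexity gives $\|g\|^2\ge2\mu(f(w_t)-f(w^\star))$. The sequence
$\Phi_t=\E f(w_t)-f(w^\star)$ therefore satisfies
\[
\Phi_{t+1}\le\Big(1-\frac{\mu}{2L}\Big)\Phi_t+\frac{\mu^2A}{4L}.
\]
Thus $\Phi_t\le(1-\frac{\mu}{2L})^t\Phi_0+\mu A/2$. The theorem follows from
$\frac\mu2\|w-w^\star\|^2\le f(w)-f(w^\star)\le\frac L2\|w-w^\star\|^2$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a unit vector $v\in\R^p$. For (a) and (b), consider two scenarios in which
all updates equal $+Kv$ and $-Kv$, respectively. If $\hat m$ has the same law
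in both, the average of the two mean squared errors is
$\E\|\hat m\|^2+K^2\ge K^2$.

(a) Choose disjoint sets $\mathcal B_+$ and $\mathcal B_-$ of at most $B$
clients each, with $M$ clients in total. Let $H_+$ and $H_-$ be their channel
matrices. Almost surely $[H_+\ H_-]$ is invertible. Run both scenarios with
the same channels, noise and random choices.

Suppose that the CS has received the same signals in both up to some channel
use. The downlink messages then agree. The adversary can compute the
superpositions $y_+,y_-\in\C^M$ that the protocol would produce next in the
two scenarios. It solves
\[
y_++H_+a_+=y_-+H_-a_- .
\]
In scenario $\pm$, the clients in $\mathcal B_\pm$ add $a_\pm$ to their
prescribed symbols. The received signals agree again. By induction the two
outputs are equal.

(b) The channels of $M\le B$ attackers almost surely span $\C^M$, so they can
add white Gaussian noise of any variance $\tau^2$. Compare either scenario
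with the one in which the CS receives only noise. By the chain rule, the
Kullback--Leibler divergence between the views of the CS is at most
$\tau^{-2}$ times the expected received energy of the prescribed signals.

To bound this energy, first condition on the channels lying in a bounded set
of probability close to one. The power constraint then gives a bound that does
not depend on $\tau$. The total variation distance between the two scenarios
therefore tends to zero as $\tau\to\infty$. Projecting $\hat m$ on the ball of
radius $K$ does not increase its error and makes the loss bounded, so the
worst-case error is at least $K^2$.

(c) In one scenario all updates are zero and there is no attack. In the other,
$B$ updates equal $\sqrt{N\ell/B}\,v$ and the rest are zero, so that
$\|\Sigma\|=\tr\Sigma=\ell$. The adversary makes these $B$ clients behave as
if their updates were zero. The CS has the same view in both scenarios, and
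the two averages are at distance $\sqrt{B\ell/N}$. One of the two mean squared
errors is therefore at least $B\ell/(4N)$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{yang} K.~Yang, T.~Jiang, Y.~Shi, and Z.~Ding, ``Federated learning
via over-the-air computation,'' \emph{IEEE Trans. Wireless Commun.}, 2020.

\bibitem{amiri} M.~M. Amiri, T.~M. Duman, D.~G\"und\"uz, S.~R. Kulkarni, and
H.~V. Poor, ``Blind federated edge learning,'' \emph{IEEE Trans. Wireless
Commun.}, 2021.

\bibitem{sl1} H.~Sifaou and G.~Y. Li, ``Robust federated learning via
over-the-air computation,'' arXiv:2111.01221, 2021.

\bibitem{sl2} H.~Sifaou and G.~Y. Li, ``Over-the-air federated learning under
Byzantine attacks,'' arXiv:2205.02949, 2022.

\bibitem{huang} S.~Huang, Y.~Zhou, T.~Wang, and Y.~Shi, ``Byzantine-resilient
federated machine learning via over-the-air computation,'' arXiv:2105.10883,
2021.

\bibitem{bev} X.~Fan, Y.~Wang, Y.~Huo, and Z.~Tian, ``BEV-SGD: Best effort
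voting SGD for analog aggregation based federated learning against Byzantine
attackers,'' arXiv:2110.09660, 2021.

\bibitem{yao} J.~Yao, W.~Shi, W.~Xu, Z.~Yang, A.~L. Swindlehurst, and
D.~Niyato, ``Byzantine-resilient over-the-air federated learning under
zero-trust architecture,'' arXiv:2503.18284, 2025.

\bibitem{marti} G.~Marti and C.~Studer, ``Universal MIMO jammer mitigation via
secret temporal subspace embeddings,'' in \emph{Proc. Asilomar Conf. Signals,
Syst., Comput.}, 2023.

\bibitem{gab} E.~M. Gabidulin, ``Theory of codes with maximum rank distance,''
\emph{Probl. Inf. Transm.}, 1985.

\bibitem{silva} D.~Silva, F.~R. Kschischang, and R.~K\"otter, ``A rank-metric
approach to error control in random network coding,'' \emph{IEEE Trans. Inf.
Theory}, 2008.

\bibitem{jaggi} S.~Jaggi \emph{et al.}, ``Resilient network coding in the
presence of Byzantine adversaries,'' \emph{IEEE Trans. Inf. Theory}, 2008.

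\bibitem{tjc} V.~Tarokh, H.~Jafarkhani, and A.~R. Calderbank, ``Space-time
block codes from orthogonal designs,'' \emph{IEEE Trans. Inf. Theory}, 1999.

\bibitem{oymak} S.~Oymak and B.~Hassibi, ``New null space results and recovery
thresholds for matrix rank minimization,'' arXiv:1011.6326, 2010.

\bibitem{asw} G.~Aubrun, S.~Szarek, and E.~Werner, ``Hastings's additivity
counterexample via Dvoretzky's theorem,'' \emph{Commun. Math. Phys.}, 2011.

\bibitem{lm} G.~Lugosi and S.~Mendelson, ``Sub-Gaussian estimators of the mean
of a random vector,'' \emph{Ann. Statist.}, 2019.

\bibitem{cfb} Y.~Cherapanamjeri, N.~Flammarion, and P.~L. Bartlett, ``Fast mean
estimation with sub-Gaussian rates,'' in \emph{Proc. COLT}, 2019.

\bibitem{karim} S.~P. Karimireddy, L.~He, and M.~Jaggi, ``Byzantine-robust
learning on heterogeneous datasets via bucketing,'' in \emph{Proc. ICLR}, 2022.

\bibitem{versh} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge
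University Press, 2018.

\bibitem{bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\end{thebibliography}
\end{document}
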